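\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Relax}{\mathrm{Relax}}
\newcommand{\PTIME}{\textsf{PTIME}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXPTIME}{\textsf{EXPTIME}}
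\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Reachability against a Random Environment with Relaxed Resource Bounds: A Dichotomy in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a player who faces a random environment and manages a fixed number of bounded resources, subject to polyhedral guards. All numbers, including the horizon~$T$, are written in binary. With exact guards, reachability is \PSPACE-hard for one resource, even without randomness.

We first show that the problem becomes polynomial if guards may be missed by an $\varepsilon$-fraction of the range of the resources, while the updates (additions, resets and leaks) remain exact. In time polynomial in the size of the arena, $1/\varepsilon$, $\log T$ and $\log(1/\delta)$, we compute a strategy for the relaxed guards that matches, up to an additive~$\delta$, the best strategy of horizon~$T$ for the exact guards. Its expected duration is at most $T+\delta$. This applies to energy constraints with strict, weak and soft upper bounds.

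We then classify all finite sets of integer matrices, containing the identity, that may serve as linear parts of the updates. The relaxed problem is polynomial if the matrices generate a finite monoid in which distinct idempotents have distinct images. It is \NP-hard in every other case.
\end{abstract}

\section{Introduction}

\paragraph{Resources and their bounds.}
A battery or a tank is commonly modelled as a counter attached to a finite graph, which a controller must keep between two bounds~\cite{CdAHS03,BFLMS08}. With weights in binary, reaching a target under this constraint is \PSPACE-complete for one player and one resource~\cite{FJ13,HMR19}. H\'elou\"et, Markey and Raha~\cite{HMR19} examined two ways of relaxing the upper bound. Under a \emph{weak} bound the excess is discarded, and the one-player problem becomes polynomial. Under a \emph{soft} bound the excess is charged to a budget of violations. This suits devices that suffer from overload, but the problem remains \PSPACE-complete, since the level is still compared exactly with a threshold.

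In this paper we ask what remains of the hardness when these comparisons are given a small tolerance. We allow any fixed number of resources, arbitrary polyhedral guards, a random environment, and affine updates $x\mapsto Ax+w$. A guard may be missed by an $\varepsilon$-fraction of the range of the resources. The updates are \emph{not} relaxed, and this is the source of the difficulty. A play may last for exponentially many steps, so the last bit of a weight can have a large effect, and the levels cannot be rounded to a grid of polynomial size.

Our first result (Theorem~\ref{thm-diag}) is a polynomial-time algorithm for the case where each resource is updated separately, by additions, resets or leaks. The strategy it returns respects the relaxed guards. It is compared with all strategies that respect the exact guards and stop within $T$ steps, and it loses at most~$\delta$ in probability. The running time is polynomial in $1/\varepsilon$, $\log T$ and $\log(1/\delta)$, so the horizon may be exponentially long and the loss exponentially small. Theorem~\ref{thm-energy} applies this to all the upper-bound constraints of~\cite{HMR19}. It includes discounted energy levels, a direction suggested in that paper.

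The algorithm rests on one idea. The player adds a small Gaussian offset to the vector of levels, and then takes her decisions from this virtual vector. The offset stays small over exponentially many steps, and it makes the distribution of the virtual vector smooth. This distribution is therefore exponentially close to a mixture of polynomially many fixed Gaussians, whose coefficients can be found by convex quadratic programming.

Our second result (Theorem~\ref{thm-dichotomy}) concerns resources that interact, for instance by swaps, copies or transfers. For every finite set of integer matrices containing the identity, the relaxed problem is either polynomial or \NP-hard. It is polynomial when the generated monoid is finite and no two of its idempotents have the same image. For example, two tanks that can be poured into each other are tractable. A tank that can be either poured into a second one or drained is not, unless $\PTIME=\NP$.

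\paragraph{Related work.}
Exact questions about a binary counter in a Markov decision process are hard: the cost problem of Haase and Kiefer is \EXPTIME-complete~\cite{HK15}. The quantitative algorithms of~\cite{BKN16} for energy Markov decision processes are pseudo-polynomial, and the polynomial algorithms of~\cite{BBNOTT20} address qualitative objectives with one resource that is only consumed or fully reloaded. The closest approximation result that we know of is due to McMahan and Zhu~\cite{MZ24}, who also relax the bounds on a fixed number of accumulated costs. They round the costs at each step, so their running time is polynomial in the horizon itself. Enlarged guards are classical in timed automata~\cite{Puri00}.

Describing strategies by flows is standard~\cite{EKVY08}, and so is replacing the resulting linear program with a low-dimensional one~\cite{dFVR03,LHPT08}. Smoothing a control problem by small shifts is in the spirit of Krylov's method of shaking the coefficients~\cite{Kry00}. What we add is an exponentially small error bound, and a way of turning the approximate flow into a strategy for the exact dynamics. Finite matrix monoids are a familiar restriction on affine counter systems~\cite{FL02}, and Blondin and Raskin~\cite{BR21} classified \emph{exact} reachability in affine vector addition systems by the matrices allowed. The Ramsey argument of Section~\ref{sec-affine} is the usual way of finding idempotent factors.

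\section{Preliminaries}\label{sec-prelim}

We write $|x|$ for the maximum norm on~$\bbR^d$ and $\dist$ for the associated distance. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The Gaussian law with mean~$x$ and covariance~$\Sigma$ is $\cN(x,\Sigma)$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. Applying a substochastic kernel does not increase this norm.

\begin{definition}
An \emph{arena}~$G$ of dimension~$d$ has a finite set~$Q$ of states, a finite set~$\Act$ of actions, and an initial configuration $(q_0,x_0)\in Q\times[-1,1]^d$. Each action~$a$ has
\begin{itemize}
\item a source state $\src(a)$;
\item a \emph{guard}~$g_a$, which is a nonempty polytope in $[-1,1]^d$ given by linear inequalities;
\item a finite list of \emph{outcomes}, with probabilities summing to~$1$. An outcome specifies a state~$q'$, a $d\times d$ matrix~$A$ and a weight $w\in[-1,1]^d$.
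\end{itemize}
All numbers are rational and written in binary, and $|G|$ is the size of this description.
\end{definition}

Let $\varepsilon\ge0$. An action~$a$ is \emph{$\varepsilon$-enabled} in a configuration $(q,x)\in Q\times\bbR^d$ if $\src(a)=q$ and $\dist(x,g_a)\le\varepsilon$. When it is played, an outcome $(q',A,w)$ is drawn and shown to the player, and the configuration becomes $(q',Ax+w)$.

An \emph{$\varepsilon$-strategy} either stops or plays an $\varepsilon$-enabled action at each step. It may use the whole history and private randomness. It has \emph{horizon}~$T$ if it never plays more than $T$ actions. Its \emph{profile} $n(\sigma)$ gives, for each action, the expected number of times that action is played.

Objectives are polyhedra of profiles. To express reachability we use an action~$\goal$ that leads to a state without actions, so that $n(\sigma)_\goal$ is the probability of success. Bounds on expected costs are further linear constraints.

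\begin{definition}
Fix~$d$ and a set~$\cA$ of rational $d\times d$ matrices. An instance of $\Relax(\cA)$ consists of an arena with matrices in~$\cA$, a rational polyhedron $\Psi\subseteq\bbR^{\Act}$, an integer $T\ge1$ and a rational $\delta\in(0,1]$ in binary, and a tolerance $\varepsilon=1/k$ with $k$ in unary. The valid answers are:
\begin{itemize}
\item ``no'', provided that no $0$-strategy of horizon~$T$ has its profile in~$\Psi$;
\item a finite description of an $\varepsilon$-strategy whose profile is within $\ell_1$-distance~$\delta$ of~$\Psi$, and which plays at most $T+\delta$ actions in expectation.
\end{itemize}
\end{definition}

Some instances admit both kinds of answer. Our hardness reductions only produce instances that admit exactly one kind.

\begin{remark}
Guards and weights are scaled to the unit cube, so $\varepsilon$ is relative to the largest constant of the arena. When the matrices are diagonal, each resource can be scaled separately.
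\end{remark}

Table~\ref{table-results} gathers the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{8.2cm}|l|}
\hline
Linear parts of the updates & Complexity\\
\hline\hline
Identity, $d=1$, but $\varepsilon$ in binary & \PSPACE-hard (Prop.~\ref{prop-strict})\\\hline
Identity, $\varepsilon=1/2$, but $d$ not fixed & \PSPACE-hard (Prop.~\ref{prop-strict})\\\hline
All diagonal matrices with entries in $[-1,1]$, fixed~$d$ & in \PTIME\ (Thm.~\ref{thm-diag})\\\hline
Fixed integer matrices generating a finite monoid whose idempotents have distinct images & in \PTIME\ (Thm.~\ref{thm-dichotomy})\\\hline
Any other finite set of integer matrices containing~$I$ & \NP-hard (Thm.~\ref{thm-dichotomy})\\\hline
\end{tabular}
\caption{Complexity of reachability with relaxed guards}
\label{table-results}
\end{table}

\section{Reachability with strict guards}\label{sec-strict}

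We first record why $1/\varepsilon$ is given in unary and $d$ is fixed. Without either restriction, relaxed guards can act as strict ones, and known lower bounds apply.

\begin{proposition}\label{prop-strict}
With identity matrices and one outcome per action, the problem is \PSPACE-hard if $d=1$ and $\varepsilon$ is written in binary. It is also \PSPACE-hard if $\varepsilon=1/2$ and $d$ is part of the input.
\end{proposition}

\begin{proof}
Let $\Psi=\{n\mid n_\goal\ge1\}$ and $\delta=1/2$. Reachability for one integer counter confined to $[0,U]$ is \PSPACE-hard~\cite{FJ13}. Delete the edges whose weight exceeds~$U$ in absolute value, and divide all numbers by~$U$. Levels are then multiples of~$1/U$, so for $\varepsilon=1/(2U)$ an action is $\varepsilon$-enabled only if it is $0$-enabled.

Reachability in $1$-safe Petri nets is also \PSPACE-hard~\cite{CEP95}. Use one resource per place. Levels are integers and guards are boxes with integer corners, so $\varepsilon=1/2$ enables no further action.

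In both cases, take $T$ larger than the number of configurations.
\end{proof}

\section{Reachability with relaxed guards}\label{sec-relaxed}

Relaxing the guards does not make the low-order bits of the weights irrelevant.

\begin{example}
Let $d=1$ and $x_0=0$. Consider a cycle of two actions with guard $[-1,1]$ and weights $1/2$ and $-1/2+\alpha$. After each turn, $\goal$ becomes available with probability~$4^{-r}$. If $\alpha=0$, the player succeeds with probability at least $1-1/e$ within $4^r$ turns. If $\alpha=2^{-r}$, even a $1$-strategy is blocked after $O(2^r)$ turns, and succeeds with probability $O(2^{-r})$.
\end{example}

We therefore leave the weights unchanged and add an offset to the levels. Additions preserve the offset, but a reset or a leak destroys part of it. The lost part has to be replaced by fresh noise, and this noise must not accumulate. The following definition states what we need.

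\begin{definition}\label{def-blur}
A \emph{blurring scheme} for~$\cA$ is a deterministic automaton over the alphabet~$\cA$, with finitely many states, all reachable. Each transition $(\theta,A)$ carries a rational positive semidefinite matrix $\Xi(\theta,A)$. The successor state and this matrix are computable in polynomial time.

Given matrices $A_0,A_1,\dots$, let $\theta_0,\theta_1,\dots$ be the run of the automaton. The \emph{offsets} are
\[
\xi_0\sim\cN(0,I),\qquad \xi_{t+1}=A_t\xi_t+\zeta_t ,
\]
where $\zeta_t\sim\cN(0,\Xi(\theta_t,A_t))$ is drawn afresh once $A_t$ is known. We require an integer $K\ge1$ with two properties.
\begin{itemize}
\item[(B1)] For every fixed sequence of matrices and every~$t$, the covariance~$\Sigma$ of~$\xi_t$ satisfies $K^{-1}I\preceq\Sigma\preceq KI$.
\item[(B2)] If each $A_t$ is chosen adaptively, with knowledge of $\xi_0,\dots,\xi_t$ and possibly at random, then $\Pr(|\xi_t|>r)\le K(t+1)e^{-r^2/K}$ for all $t$ and all $r\ge0$.
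\end{itemize}
\end{definition}

Until Theorem~\ref{thm-blur}, we fix a blurring scheme and an instance of $\Relax(\cA)$. Applying (B1) to $\Sigma$ and to the next covariance $A\Sigma A^\top+\Xi$ gives, for every transition,
\begin{equation}\label{eq-cov}
K^{-2}I\preceq AA^\top+\Xi\preceq K^2I .
\end{equation}
In particular $A$ has spectral norm at most~$K$. Hence $0$-strategies only visit vectors with $|x|\le R$, where $R=Kd+1$.

We replace the arena by its product with the automaton, and $\Psi$ by its preimage under the map that sums over the copies of each action. Every outcome now carries a matrix~$\Xi$. We also treat stopping in a state~$q$ as an action with source~$q$, guard $[-R,R]^d$ and no outcome. Let $\Act^+$ be $\Act$ together with these stop actions.

Put $\Lambda=2|G|T/(\delta\varepsilon)$ and $N=\lceil C\sqrt{\ln\Lambda}\rceil$, for a constant~$C$, and let
\[
\gamma=\frac{\delta}{2T^2},\qquad \beta=1-\gamma,\qquad \rho=\frac\varepsilon3,\qquad b=\frac\rho N,\qquad h=\frac bN,\qquad s=2Kb .
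\]
Here $\beta$ is a discount factor, $h$ is the mesh of a grid, $b$ is the width of the Gaussians placed on the grid, and $s$ is the scale of the offset.

A quantity is \emph{negligible}, written $\negl$, if it is at most $(\Lambda N)^{O(1)}e^{-\Omega(N^2)}$, with implied constants that depend only on~$d$ and on the scheme. For any constant~$c$, a large enough~$C$ makes all the negligible quantities below smaller than~$\Lambda^{-c}$.

Our first lemma says that a blurred point is almost a mixture of Gaussians centred at nearby grid points.

\begin{lemma}\label{lem-grid}
Let $x\in\bbR^d$ and $K^{-1}I\preceq\Sigma\preceq KI$. There are coefficients $c_z\ge0$, indexed by the points $z\in h\bbZ^d$ with $|z-x|\le\rho$, such that
\[
\Bigl\|\cN(x,s^2\Sigma)-\sum_z c_z\,\cN(z,b^2I)\Bigr\|_1\le\negl .
\]
\end{lemma}

\begin{proof}
Let $\varphi_v$ be the density of $\cN(0,vI)$. For all $x',y\in\bbR^d$,
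\[
\sum_{z\in h\bbZ^d}h^d\varphi_{b^2}(z-x')\,\varphi_{b^2}(y-z)
=\varphi_{2b^2}(y-x')\cdot\sum_{z\in h\bbZ^d}h^d\varphi_{b^2/2}\Bigl(z-\frac{x'+y}2\Bigr).
\]
By Poisson summation, the last sum is a product of $d$ factors, each within $2\sum_{j\ge1}e^{-\pi^2j^2N^2}$ of~$1$. So it equals $1\pm\negl$, uniformly in $x'$ and~$y$.

Since $s^2\Sigma\succeq2b^2I$, we may average this identity over $x'\sim\cN(x,s^2\Sigma-2b^2I)$. Put $c_z=\Exp[h^d\varphi_{b^2}(z-x')]$. Then the density of $\sum_{z\in h\bbZ^d}c_z\cN(z,b^2I)$ is everywhere within a factor $1\pm\negl$ of the density of $\cN(x,s^2\Sigma)$.

It remains to drop the points with $|z-x|>\rho$. For each of them, $\cN(z,b^2I)$ gives mass at least~$1/2$ to the set $\{y\mid|y-x|>\rho\}$. Under $\cN(x,s^2\Sigma)$, this set has mass at most $2de^{-\rho^2/(2Ks^2)}$, which is negligible. So the total coefficient of the dropped points is negligible.
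\end{proof}

We now define approximate flows. For an action~$a$, let $P_a$ be the kernel from $\bbR^d$ to $Q\times\bbR^d$ that draws an outcome $(q',A,w,\Xi)$ of~$a$ and sends $y$ to $(q',y')$ with $y'\sim\cN(Ay+w,s^2\Xi)$. For a stop action, $P_a=0$. We write $q\otimes\mu$ for the measure~$\mu$ placed on $\{q\}\times\bbR^d$. Let
\[
J=\{(a,z)\in\Act^+\times h\bbZ^d\mid\dist(z,g_a)\le\rho\}.
\]
This set has $O(|G|\,(\ln\Lambda/\varepsilon)^d)$ elements, and it can be listed by linear programming.

A \emph{table} is a vector $m\in\bbR^J_{\ge0}$ whose entries sum to at most $2T+2$. For $a\in\Act$, put $\bar m_a=\sum_zm_{a,z}$. With $\iota=q_0\otimes\cN(x_0,s^2I)$, the \emph{outflow} and the \emph{defect} of~$m$ are
\begin{align*}
\Out(m)&=\sum_{(a,z)\in J}m_{a,z}\;\src(a)\otimes\cN(z,b^2I),\\
D(m)&=\iota+\beta\sum_{(a,z)\in J}m_{a,z}\,\cN(z,b^2I)P_a-\Out(m).
\end{align*}
Every strategy for the exact guards yields a table with almost no defect:

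\begin{lemma}\label{lem-complete}
For every $0$-strategy~$\sigma$ of horizon~$T$, there is a table~$m$ with $\|D(m)\|_1\le\negl$ and $\|\bar m-n(\sigma)\|_1\le\delta/2$.
\end{lemma}

\begin{proof}
A history~$H$ is a sequence of actions and outcomes, of length $|H|\le T$. It determines the current vector~$x_H$ and the covariance~$\Sigma_H$ of the offset. For $a\in\Act^+$, let $\mu(H,a)$ be $\beta^{|H|}$ times the probability that $\sigma$ produces~$H$ and then plays~$a$. These numbers sum to at most $T+1$, and $\mu(H,a)>0$ implies $x_H\in g_a$. Define
\[
f_a=\sum_H\mu(H,a)\,\cN(x_H,s^2\Sigma_H).
\]
Suppose that $H'$ extends~$H$ by an action~$a$ and an outcome of probability~$p$. Then $\sum_{a'}\mu(H',a')=\beta p\,\mu(H,a)$, and in~$P_a$ this outcome transforms $\cN(x_H,s^2\Sigma_H)$ into $\cN(x_{H'},s^2\Sigma_{H'})$. Therefore
\[
\sum_a\src(a)\otimes f_a=\iota+\beta\sum_af_aP_a .
\]

Let $c_z(H)$ be the coefficients given by Lemma~\ref{lem-grid} for $x_H$ and~$\Sigma_H$, and put $m_{a,z}=\sum_H\mu(H,a)c_z(H)$. This vector is supported in~$J$, and
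\[
\sum_a\Bigl\|f_a-\sum_zm_{a,z}\cN(z,b^2I)\Bigr\|_1\le\negl .
\]
Hence $m$ is a table and $\|D(m)\|_1\le\negl$. Moreover $\bar m$ is at negligible distance from the discounted profile $(\sum_H\mu(H,a))_{a\in\Act}$. The latter differs from $n(\sigma)$ by at most $\sum_{t<T}(1-\beta^t)\le\gamma T^2/2=\delta/4$.
\end{proof}

Conversely, a table~$m$ describes the following strategy~$\sigma_m$. It keeps a private \emph{virtual vector}~$y$, drawn initially from $\cN(x_0,s^2I)$. In state~$q$ it proceeds as follows.
\begin{enumerate}
\item Draw $(a,z)\in J$ with $\src(a)=q$, with probability proportional to $m_{a,z}\,\varphi_{b^2}(y-z)$. Stop if all these numbers are zero, or if $a$ is a stop action.
\item Stop if $a$ is not $\varepsilon$-enabled in the actual configuration.
\item Play~$a$, observe the outcome $(q',A,w,\Xi)$, and draw the new~$y$ from $\cN(Ay+w,s^2\Xi)$.
\item Stop with probability~$\gamma$.
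\end{enumerate}
By step~2, this is an $\varepsilon$-strategy.

\begin{lemma}\label{lem-sound}
For every table~$m$, we have $\|n(\sigma_m)-\bar m\|_1\le2\gamma^{-2}\|D(m)\|_1+\negl$.
\end{lemma}

\begin{proof}
Write $\eta=\|D(m)\|_1$. We first study the \emph{free process}, which omits step~2 and ignores the guards. Let $P$ be the substochastic kernel on pairs $(q,y)$ defined by steps 1 and~3.

Applied to $\Out(m)$, step~1 produces exactly the measure $m_{a,z}\cN(z,b^2I)$ for each index~$(a,z)$. Hence $D(m)=\iota+\beta\Out(m)P-\Out(m)$. The expected visits of the free process are given by the measure $u=\sum_{t\ge0}\iota(\beta P)^t$. Telescoping gives
\[
u-\Out(m)=\sum_{t\ge0}D(m)(\beta P)^t,\qquad\text{so}\qquad\|u-\Out(m)\|_1\le\eta/\gamma .
\]
Applying step~1 to both measures has two consequences. First, the profile of the free process is within $\eta/\gamma$ of~$\bar m$. Second, the expected number of steps at which the drawn point satisfies $|y-z|>\rho$ is at most
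\[
\eta/\gamma+(2T+2)\cdot2de^{-N^2/2}=\eta/\gamma+\negl .
\]

Let $x_t$ and $y_t$ be the actual and virtual vectors after $t$ steps. Then $y_t-x_t=s\xi_t$, where the $\xi_t$ are offsets under an adaptive choice of matrices. The coins of step~4 are independent of all other draws. By (B2), the probability that $|y_t-x_t|>\rho$ at some step of the free process is thus at most
\[
\sum_{t\ge0}\beta^tK(t+1)e^{-\rho^2/(Ks^2)}=K\gamma^{-2}e^{-N^2/(4K^3)}=\negl .
\]

If $|x_t-y_t|\le\rho$ and $|y_t-z|\le\rho$, then $\dist(x_t,g_a)\le3\rho=\varepsilon$. So the free process ever draws an action that is not $\varepsilon$-enabled with probability at most $\eta/\gamma+\negl$. It coincides with~$\sigma_m$ until this happens. From then on it plays at most $1/\gamma$ actions in expectation, because of step~4. The two profiles therefore differ by at most $\eta/\gamma^2+\negl$.
\end{proof}

It remains to find a table with a small defect. We do this in the $L^2$ norm, in which the problem is a convex quadratic program.

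\begin{theorem}\label{thm-blur}
If $\cA$ has a blurring scheme, then $\Relax(\cA)$ can be solved in deterministic polynomial time.
\end{theorem}

\begin{proof}
We have $\cN(z,b^2I)P_a=\sum p\cdot q'\otimes\cN(Az+w,\,b^2AA^\top+s^2\Xi)$, where the sum ranges over the outcomes of~$a$ and $p$ is the probability of the outcome. So $D(m)$ is a signed combination of Gaussians, whose coefficients have total absolute value at most $4T+5$. Their means lie in $[-2R,2R]^d$. By~\eqref{eq-cov}, their covariances lie between $(b/K)^2I$ and $(sK)^2I$.

Thus $D(m)$ has a density bounded in absolute value by $(4T+5)(K/b)^d$, and it has negligible mass outside $Q\times[-2R-1,2R+1]^d$. Let $v=|Q|(4R+2)^d$ be the volume of this set. Using the Cauchy--Schwarz inequality for the second bound, we get
\begin{equation}\label{eq-norms}
\|D(m)\|_2^2\le(\Lambda N)^{O(1)}\|D(m)\|_1,\qquad
\|D(m)\|_1\le\sqrt v\,\|D(m)\|_2+\negl .
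\end{equation}
Put $\tau=(\delta\gamma^2/8)^2/v$, and note that $\tau\ge\Lambda^{-O(1)}$.

As $D$ is affine in~$m$, we have $\|D(m)\|_2^2=(1,m)^\top\Gamma(1,m)$ for a Gram matrix~$\Gamma$ of order $\ell=|J|+1$. The inner product of the densities of $\cN(x,\Sigma)$ and $\cN(x',\Sigma')$ is the density of $\cN(0,\Sigma+\Sigma')$ at $x-x'$. So we can compute in polynomial time a symmetric rational matrix~$\Gamma'$ whose entries are within $\kappa=\tau/(4\ell(2T+3)^2)$ of those of~$\Gamma$. The matrix $\Gamma''=\Gamma'+\ell\kappa I$ satisfies $\Gamma\preceq\Gamma''\preceq\Gamma+2\ell\kappa I$. Hence $F(m)=(1,m)^\top\Gamma''(1,m)$ is convex, and for every table
\[
\|D(m)\|_2^2\le F(m)\le\|D(m)\|_2^2+\tau/2 .
\]

The algorithm minimizes $F(m)$ over the pairs $(m,n)$ such that
\[
m\text{ is a table},\qquad n\in\Psi,\qquad\sum_an_a\le T,\qquad\|\bar m-n\|_1\le\delta/2 .
\]
With auxiliary variables for the absolute values, these constraints are linear. A convex quadratic function with rational coefficients can be minimized exactly over a rational polyhedron in polynomial time~\cite{KTK80}. If the constraints are infeasible or the minimum exceeds~$\tau$, the algorithm answers ``no''. Otherwise it returns an optimal table~$m$, as a description of~$\sigma_m$.

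Suppose that some $0$-strategy of horizon~$T$ has its profile in~$\Psi$. By Lemma~\ref{lem-complete} and~\eqref{eq-norms}, there is a feasible pair with $F(m)\le\negl+\tau/2\le\tau$. So the answer ``no'' is only given when it is valid.

Suppose that the algorithm returns~$m$, from a pair $(m,n)$. Then $\|D(m)\|_1\le\delta\gamma^2/8+\negl$ by~\eqref{eq-norms}. Lemma~\ref{lem-sound} gives $\|n(\sigma_m)-\bar m\|_1\le\delta/4+\negl\le\delta/2$. Hence $\|n(\sigma_m)-n\|_1\le\delta$, and the answer is valid.
\end{proof}

\begin{remark}
The table is a finite list of rationals and is computed deterministically. The strategy it describes is randomized, and samples real Gaussian variables.
\end{remark}

We now apply this to resources that are updated separately, by maps $x_i\mapsto\lambda x_i+w_i$. The cases $\lambda=1$, $\lambda=0$ and $0<\lambda<1$ are additions, resets and leaks. The factors~$\lambda$ are part of the input, and may be exponentially close to~$1$.

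\begin{theorem}\label{thm-diag}
Fix~$d$, and let $\cA$ be the set of rational diagonal $d\times d$ matrices with entries in $[-1,1]$. Then $\Relax(\cA)$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Take the automaton with one state and $\Xi(A)=I-A^2$. Along every fixed sequence the covariance remains~$I$, which gives~(B1).

For (B2), let $f(u)=e^{u^2/4}$. One coordinate of the offset moves from~$u$ to $u'\sim\cN(\lambda u,1-\lambda^2)$. With $\alpha=(1-\lambda^2)/(1+\lambda^2)\in[0,1]$, a Gaussian integral gives
\[
\Exp f(u')=\sqrt{1+\alpha}\;f(u)^{1-\alpha}\le(\sqrt e)^{\alpha}f(u)^{1-\alpha}\le\max(\sqrt e,f(u))\le f(u)+1 .
\]
This holds for every~$\lambda$, hence also when $\lambda$ is chosen adaptively. Initially the expectation of~$f$ is~$\sqrt2$, so after $t$ steps it is at most $t+2$. Markov's inequality gives $\Pr(|\xi_t|>r)\le d(t+2)e^{-r^2/4}$. Thus $K=4d$ is suitable, and Theorem~\ref{thm-blur} applies.
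\end{proof}

\section{Reachability with integer affine updates}\label{sec-affine}

We turn to resources that interact. Recall that a matrix~$E$ is \emph{idempotent} if $E^2=E$. In that case $\bbR^d=\im E\oplus\ker E$.

\begin{theorem}\label{thm-dichotomy}
Let $\cA$ be a fixed finite set of integer $d\times d$ matrices containing the identity, and let $\cM$ be the monoid it generates.
\begin{itemize}
\item If $\cM$ is finite and distinct idempotents of~$\cM$ have distinct images, then $\Relax(\cA)$ can be solved in polynomial time.
\item Otherwise $\Relax(\cA)$ is \NP-hard, even for $\delta=1/4$ and any fixed tolerance $\varepsilon\le1$.
\end{itemize}
\end{theorem}

\begin{example}
Resets, swaps and sign changes generate a finite monoid whose idempotents are diagonal, so they fall in the first case. Now let $d=2$.
\begin{itemize}
\item The two transfers $x\mapsto(0,x_1+x_2)$ and $x\mapsto(x_1+x_2,0)$ form a monoid with the identity. Their images differ, so they fall in the first case.
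\item The transfer $x\mapsto(0,x_1+x_2)$ and the reset $x\mapsto(0,x_2)$ have the same image. Together they make the problem \NP-hard.
\item The copy $x\mapsto(x_1,x_1)$ is tractable on its own. Adding the copy $x\mapsto(x_2,x_2)$ makes the problem \NP-hard.
\end{itemize}
\end{example}

The first half of the theorem follows from Theorem~\ref{thm-blur} and the next lemma. The idea is to inject noise only in directions that will be erased if the recent past repeats itself.

\begin{lemma}
If $\cM$ is finite and its distinct idempotents have distinct images, then $\cA$ has a blurring scheme.
\end{lemma}

\begin{proof}
For a sequence $A_0,A_1,\dots$ and $i\le t$, write $M_{i,t}=A_{t-1}\cdots A_i$, with $M_{t,t}=I$. The state of the automaton is the set
\[
\theta_t=\{M_{i,t}\mid0\le i<t\}\subseteq\cM .
\]
Thus $\theta_0=\emptyset$ and $\theta_{t+1}=\{A_t\}\cup A_t\theta_t$. Let $Z_t$ be the intersection of the kernels of the idempotents in~$\theta_t$, with $Z_t=\bbR^d$ if there is none. Let $\Pi_t$ be the orthogonal projection onto~$Z_t$. It is rational and depends only on~$\theta_t$. We set $\Xi(\theta_t,A_t)=\Pi_{t+1}$. The offsets can then be written as
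\[
\xi_t=\sum_{i=0}^tM_{i,t}\,\Pi_i\,\chi_i ,
\]
where the $\chi_i$ are independent standard Gaussian vectors.

\emph{Only boundedly many terms are nonzero.} Call $i$ \emph{alive} at time~$t$ if $M_{i,t}\Pi_i\ne0$. Colour each pair $i<j$ of alive indices with $M_{i,j}\in\cM$. Suppose that $i<j<k$ form a triangle with a single colour~$E$. Then $E=M_{i,k}=M_{j,k}M_{i,j}=E^2$. So $E$ is an idempotent of~$\theta_j$, and $E\Pi_j=0$. It follows that $M_{j,t}\Pi_j=M_{k,t}E\Pi_j=0$, a contradiction. By Ramsey's theorem, the number of alive indices is bounded in terms of~$|\cM|$.

Consequently $|\xi_t|\le c\max_{i\le t}|\chi_i|$ for a constant~$c$, however the matrices are chosen. A union bound gives~(B2). Moreover, for a fixed sequence, the covariance of~$\xi_t$ is a sum of boundedly many matrices from a finite set. It therefore takes finitely many values, and (B1) will follow if it is always nonsingular.

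\emph{The covariance is nonsingular.} Its image is $W_t=\sum_{i\le t}M_{i,t}Z_i$. We prove $W_t=\bbR^d$ by induction on~$t$. This is clear if $\theta_t$ contains no idempotent. Otherwise, take the largest $i<t$ such that $E=M_{i,t}$ is idempotent.

Let $F=M_{j,t}$ be any idempotent of~$\theta_t$, so that $j\le i$. Then $F=EM_{j,i}$, and hence $EF=F$. This gives $(FE)^2=FE$ and $(FE)F=F$. So $FE$ is an idempotent of~$\cM$ with the same image as~$F$. By hypothesis $FE=F$, which implies $\ker E\subseteq\ker F$.

Therefore $Z_t=\ker E$, and $W_t\supseteq EW_i+Z_t=\im E+\ker E=\bbR^d$.
\end{proof}

For the second half, we show that the environment can amplify an exponentially small error until a relaxed guard detects it.

\begin{lemma}
If $\cM$ is infinite or has two distinct idempotents with the same image, then $\Relax(\cA)$ is \NP-hard for $\delta=1/4$ and any fixed tolerance $\varepsilon\le1$.
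\end{lemma}

\begin{proof}
We reduce from subset sum, with positive integers $c_1,\dots,c_r$ and a positive target~$c$. A nonzero vector $v\in\bbZ^d$, depending only on~$\cA$, is chosen below. Put
\[
B=\Bigl(c+\sum_ic_i\Bigr)|v|,\qquad L=\max\bigl(9B^2,(4B+1)^d\bigr).
\]
All guards are $[-1,1]^d$, and $x_0=0$. We use three building blocks.
\begin{itemize}
\item In a \emph{selection}, the player adds either $c_iv/B$ or~$0$ for each~$i$, and then subtracts $cv/B$. The net effect is $ev/B$ for an integer \emph{error}~$e$ with $|e|\le B$. She can obtain $e=0$ if, and only if, the instance is positive.
\item A fixed element of~$\cM$ is applied by a sequence of actions of weight zero.
\item A \emph{lottery} is an action that leaves $x$ unchanged. With probability $1/(4L)$ it leads to the source of~$\goal$. Otherwise the game continues.
\end{itemize}

\emph{Two idempotents $E\ne F$ have the same image.} Then $EF=F$ and $FE=E$. Choose $v_0\in\bbZ^d$ such that $u=(E-F)v_0$ is nonzero, and put $v=2v_0-(E+F)v_0$. We get
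\[
Ev=u,\qquad Fv=-u,\qquad Eu=Fu=u .
\]
The game repeats the following round: a selection, then a fair coin that decides whether $E$ or~$F$ is applied, then a lottery.

A round that starts at $ku/B$, with $k\in\bbZ$, ends at $(k\pm e)u/B$, and the sign is drawn after $e$ has been chosen. In a negative instance, each coin therefore increases $k^2$ by $e^2\ge1$ in conditional expectation. An $\varepsilon$-strategy can only start a round when $|ku/B|\le2$, so $|k|\le3B$ throughout. Hence the expected number of coins, and of lotteries, is at most $9B^2\le L$.

\emph{The monoid is infinite.} A finitely generated semigroup of matrices over a field is finite if each of its elements has finitely many powers~\cite{McNZ75}. So some $M\in\cM$ has infinitely many powers. For some standard basis vector~$v$, the vectors $M^jv$ are then pairwise distinct. The game consists of one selection, followed by repeated rounds that apply~$M$ and hold a lottery.

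Round~$j$, counted from~$0$, starts at $eM^jv/B$. In a negative instance the integer vectors $eM^jv$ are distinct, and at most $(4B+1)^d$ of them have norm at most~$2B$. So an $\varepsilon$-strategy plays at most $L$ lotteries.

In both cases, if the instance is negative, every $\varepsilon$-strategy plays~$\goal$ with probability at most~$1/4$. If it is positive, the player always selects a solution. The vector then stays in $[-1,1]^d$, and it is zero outside the selections. Within $8L$ rounds she plays~$\goal$ with probability at least $1-e^{-2}>3/4$. Take $\Psi=\{n\mid n_\goal\ge3/4\}$ and a horizon~$T$ that allows $8L$ rounds. The valid answer is a strategy for positive instances, and ``no'' for negative ones.
\end{proof}

\section{Energy reachability with weak and soft upper bounds}\label{sec-energy}

We finally return to the constraints of~\cite{HMR19}, now with several resources and a random environment. An \emph{energy arena} has states, target states, and actions with probabilistic outcomes, but no guards. An outcome changes the level~$\ell$ of each resource to $\lambda\ell+w$, for rationals $\lambda\in[0,1]$ and~$w$ that depend on the outcome and on the resource. Each resource has a capacity $U>0$, an initial level in $[0,U]$, and one of three constraints.
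\begin{itemize}
\item \emph{Strict:} the level must stay in $[0,U]$.
\item \emph{Weak:} the level is truncated to~$U$ after each update, and must stay nonnegative.
\item \emph{Soft:} the level must stay in $[0,U]$, and each position where it exceeds a given $S\in[0,U]$ is a violation. One measure of the violations must not exceed a budget $V>0$. This measure is their number, the largest number of consecutive ones, or the sum of the excesses $\ell-S$.
\end{itemize}
The player wins if she reaches a target state and all constraints hold up to and including that position. Let $\mathrm{val}_T$ be the largest probability of winning within $T$ steps.

The \emph{$\varepsilon$-relaxed} objective has the same initial levels and updates. It replaces the lower bound~$0$ with $-\varepsilon U$, the capacity with $(1+\varepsilon)U$, the soft bound with $S+\varepsilon U$, and the budget with $(1+\varepsilon)V$.

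\begin{theorem}\label{thm-energy}
Fix the number of resources. Given an energy arena, $T$ and $\delta$ in binary, and $\varepsilon=1/k$ with $k$ in unary, one can compute in polynomial time a strategy that wins the $\varepsilon$-relaxed objective within $(1+\varepsilon)T$ steps with probability at least $\mathrm{val}_T-\delta$.
\end{theorem}

\begin{proof}
We build an arena~$G$ with diagonal matrices. Its coordinates are a \emph{nominal level}~$x$ for each resource, a violation counter for each soft resource, and a step counter. Each coordinate has a bound, namely $U$, $V$ or~$T$. It is scaled by three times this bound, and all guards are intersected with the unit cube. We describe $G$ in the original units. We shall use the tolerance $\varepsilon/12$, which amounts to $\omega=\varepsilon U/4$ for a level, and to $\varepsilon V/4$ and $\varepsilon T/4$ for the counters.

The actions of the energy arena are kept, and they increment the step counter. An outcome with $w<-U$ for some resource, or with $w>U$ for a strict or soft one, loses the exact game at once. We send it to a dead state, with weight zero. For a weak resource, a weight $w>U$ is replaced with~$U$.

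Initially, and after each step, the player goes through an \emph{audit} of each resource in turn.
\begin{itemize}
\item For a strict resource, she passes the guard $0\le x\le U$.
\item For a weak resource, she may subtract $\omega$ from~$x$ any number of times. She then passes the guard $0\le x\le U+\omega$.
\item For a soft resource, she chooses $j\in\{0,\dots,4/\varepsilon\}$ and passes the guard $0\le x\le\min(U,S+j\omega)$. If $j>0$, the violation counter increases by~$1$ for the two counting measures, and by $(j-1)\omega$ for the sum. If $j=0$, a counter of consecutive violations is reset. Choices with an increment larger than~$V$ are omitted.
\end{itemize}
The audit ends with a guard that bounds each violation counter by its budget and the step counter by~$T$. In a target state she may then play~$\goal$.

A strategy for the exact objective gives a $0$-strategy in~$G$, which stops when the exact play is lost or has not been won after $T$ steps. For a soft resource it chooses the least possible~$j$, so the counter never exceeds the true measure. For a weak resource it subtracts~$\omega$ as long as $x>U+\omega$. This takes at most $4/\varepsilon$ actions per step and, since $\lambda\ge0$, it keeps the nominal level at least equal to the true one. All coordinates remain in the cube. So $G$ has a $0$-strategy, of a horizon $T'=O(T/\varepsilon)$, that plays~$\goal$ with probability at least~$\mathrm{val}_T$.

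Conversely, consider a play of an $(\varepsilon/12)$-strategy that ends with~$\goal$, and the corresponding play of the energy arena.
\begin{itemize}
\item For a strict or soft resource, the nominal level is the true one. It lies in $[-\omega,U+\omega]$ at each audit.
\item For a weak resource, the nominal level lies in $[-\omega,U+2\omega]$ at the end of each audit. By induction, it is then at most the true level truncated at $(1+\varepsilon)U$.
\item For a soft resource, the choice~$j$ implies $x\le S+(j+1)\omega$. A violation of $S+\varepsilon U=S+4\omega$ thus forces $j>0$, and its excess is at most $(j-1)\omega$. So the counter bounds the current value of the relaxed measure.
\end{itemize}
The counters are at most $(1+\varepsilon)V$ and $(1+\varepsilon)T$ at the end of each audit. Hence the play wins the relaxed objective in time.

It remains to apply Theorem~\ref{thm-diag} to~$G$, with horizon~$T'$, error $\delta/2$ and $\Psi=\{n\mid n_\goal\ge p\}$. The threshold $p=0$ must yield a strategy, and $p=2$ must yield ``no''. By bisection we find thresholds $p<p'\le p+\delta/2$ that yield a strategy and ``no'', respectively. Then $\mathrm{val}_T<p'$, and the strategy succeeds with probability at least $p-\delta/2\ge\mathrm{val}_T-\delta$. We follow it in the energy arena, and play arbitrarily once it stops.
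\end{proof}

\section{Conclusion}

For a fixed number of separately updated resources and a horizon in binary, a small tolerance in the guards makes reachability against a random environment polynomial. This holds for strict, weak and soft upper bounds, with or without leaks. When the resources interact through a fixed set of integer matrices, the generated monoid and its idempotents determine whether the relaxed problem is polynomial or \NP-hard.

Our results do not cover an adversarial environment, where the flow equations that we use are no longer available. They also give no guarantee against strategies of unbounded horizon, which may wait for events of doubly exponentially small probability. Finally, it would be interesting to know which finite sets of rational matrices have a blurring scheme, and whether all the others are hard.

\begin{thebibliography}{99}

\bibitem{BBNOTT20}
F.~Blahoudek, T.~Br\'azdil, P.~Novotn\'y, M.~Ornik, P.~Thangeda and U.~Topcu (2020):
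\emph{Qualitative Controller Synthesis for Consumption Markov Decision Processes}. In: CAV 2020.

\bibitem{BR21}
M.~Blondin and M.~Raskin (2021):
\emph{The Complexity of Reachability in Affine Vector Addition Systems with States}. Logical Methods in Computer Science 17(3).

\bibitem{BFLMS08}
P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey and J.~Srba (2008):
\emph{Infinite Runs in Weighted Timed Automata with Energy Constraints}. In: FORMATS 2008, LNCS 5215, pp.~33--47.

\bibitem{BKN16}
T.~Br\'azdil, A.~Ku\v{c}era and P.~Novotn\'y (2016):
\emph{Optimizing the Expected Mean Payoff in Energy Markov Decision Processes}. In: ATVA 2016. arXiv:1607.00678.

\bibitem{CdAHS03}
A.~Chakrabarti, L.~de~Alfaro, T.~A. Henzinger and M.~Stoelinga (2003):
\emph{Resource Interfaces}. In: EMSOFT 2003, LNCS 2855, pp.~117--133.

\bibitem{CEP95}
A.~Cheng, J.~Esparza and J.~Palsberg (1995):
\emph{Complexity Results for 1-Safe Nets}. Theoretical Computer Science 147, pp.~117--136.

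\bibitem{EKVY08}
K.~Etessami, M.~Kwiatkowska, M.~Y. Vardi and M.~Yannakakis (2008):
\emph{Multi-Objective Model Checking of Markov Decision Processes}. Logical Methods in Computer Science 4(4).

\bibitem{dFVR03}
D.~P. de~Farias and B.~Van~Roy (2003):
\emph{The Linear Programming Approach to Approximate Dynamic Programming}. Operations Research 51(6), pp.~850--865.

\bibitem{FJ13}
J.~Fearnley and M.~Jurdzi\'nski (2013):
\emph{Reachability in Two-Clock Timed Automata Is PSPACE-Complete}. In: ICALP 2013, LNCS 7966, pp.~212--223.

\bibitem{FL02}
A.~Finkel and J.~Leroux (2002):
\emph{How to Compose Presburger-Accelerations: Applications to Broadcast Protocols}. In: FSTTCS 2002.

\bibitem{HK15}
C.~Haase and S.~Kiefer (2015):
\emph{The Odds of Staying on Budget}. In: ICALP 2015. arXiv:1409.8228.

\bibitem{HMR19}
L.~H\'elou\"et, N.~Markey and R.~Raha (2019):
\emph{Reachability Games with Relaxed Energy Constraints}. In: GandALF 2019. arXiv:1909.07653.

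\bibitem{KTK80}
M.~K. Kozlov, S.~P. Tarasov and L.~G. Khachiyan (1980):
\emph{The Polynomial Solvability of Convex Quadratic Programming}. USSR Computational Mathematics and Mathematical Physics 20(5), pp.~223--228.

\bibitem{Kry00}
N.~V. Krylov (2000):
\emph{On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations with Variable Coefficients}. Probability Theory and Related Fields 117, pp.~1--16.

\bibitem{LHPT08}
J.~B. Lasserre, D.~Henrion, C.~Prieur and E.~Tr\'elat (2008):
\emph{Nonlinear Optimal Control via Occupation Measures and LMI-Relaxations}. SIAM Journal on Control and Optimization 47(4), pp.~1643--1666.

\bibitem{MZ24}
J.~McMahan and X.~Zhu (2024):
\emph{Anytime-Constrained Reinforcement Learning}. In: AISTATS 2024. arXiv:2311.05511.

\bibitem{McNZ75}
R.~McNaughton and Y.~Zalcstein (1975):
\emph{The Burnside Problem for Semigroups}. Journal of Algebra 34, pp.~292--299.

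\bibitem{Puri00}
A.~Puri (2000):
\emph{Dynamical Properties of Timed Automata}. Discrete Event Dynamic Systems 10, pp.~87--113.

\end{thebibliography}

\end{document}
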